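# Near-Optimal Latency of Blockchain-based Hierarchical Federated Learning under Adaptive Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockchain-based hierarchical federated learning (BHFL) replaces the cloud aggregator with a chain of blocks maintained by the edge servers. We determine the latency cost of this replacement up to logarithmic factors. In our model, $N$ servers communicate in synchronous rounds, and an adversary that sees all states picks up to $S\le N/3$ stragglers in each round. Every block must aggregate at least $N-S$ updates computed from its parent, and a server needs $\tau$ rounds per update. The optimal number of rounds for agreeing on a chain of $T\ge5$ blocks with probability $3/4$ is

$$T\tau+TS\sqrt{\tau/N}+S^2/N,$$

up to a factor polylogarithmic in $N$. The protocol that attains this bound forks deliberately. Fork-free protocols need $T(\tau+S^2/N)$ rounds, up to the same kind of factor. We also show that randomized $k$-set agreement takes $1+S^2/(Nk)$ rounds in this model, up to polylogarithmic factors, for every $k\le S$. The lower bounds use a continuous form of Gaussian localization, which makes topological arguments applicable to randomized protocols.

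## 1 Introduction

In hierarchical federated learning, devices send their models to nearby edge servers, and a cloud server periodically combines the edge models [2]. If the cloud server fails, training stops. BHFL removes this dependence by letting the edge servers record each global model in a blockchain.

Wang, Hu, Xu and Xiong [1] studied BHFL when the edge servers themselves can straggle. Their aggregation rule, HieAvg, fills in missing updates from history. Their chain runs Raft [3], and they choose the number of edge aggregation rounds so that consensus finishes while the devices are still training.

Their analysis treats the consensus latency as a given number. However, the stragglers that disturb learning also disturb consensus, and the elected leader may be one of them. This leaves the main design question open. How long must a training step be for decentralization to add no latency, and what is the best design when the step is shorter?

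We answer this question for adaptive stragglers. One consensus decision costs about $\mathcal L_{bc}=S^2/N$ rounds. If a training step takes $\tau\ll\mathcal L_{bc}$ rounds, no protocol can hide this cost. Yet the optimal time per block is only the geometric mean $\sqrt{\tau\mathcal L_{bc}}$. To attain it, the servers narrow their disagreement to a few forks and train on all of them.

Our contributions, all in the model of Section 2, are as follows.

- We give a forking protocol for an arbitrary aggregation rule and prove that its latency is optimal up to polylogarithmic factors (Theorem 3). The lower bound allows speculation, pipelining, pre-elected leaders and messages of any size.
- We show that forks are necessary. With a fixed fraction of stragglers and constant $\tau$, the optimum for long chains is $\tilde\Theta(\sqrt N)$ rounds per block, while fork-free protocols need $\tilde\Omega(N)$.
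- We determine the round complexity of randomized $k$-set agreement for all $k\le S$, up to polylogarithmic factors (Theorem 2).
- We prove that every sufficiently fast randomized protocol yields a deterministic labeling of a subdivided input complex (Theorem 1). Both lower bounds follow from this result.

Section 2 defines the model, and Section 3 presents the protocol. Section 4 develops the lower-bound method, and Section 5 derives the optimal latency. Sections 6 and 7 contain related work and conclusions. The proofs are in the appendices.

## 2 Blockchain-based Hierarchical Federated Learning

Throughout, $c$ and $C$ denote positive absolute constants, and a tilde hides powers of $\ln N$.

### 2.1 System Overview

There are $N$ edge servers, and $1\le S\le N/3$. A round has three steps.

1. **Broadcast.** Each server draws a private random symbol from a countable set and broadcasts a message.
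2. **Straggling.** The adversary sees the whole execution so far, including the new symbols. It picks at most $S$ stragglers.
3. **Delivery.** Each straggler's message reaches a set of servers chosen by the adversary. All other messages reach everyone.

The state of a server consists of its initial state, its symbols and the messages it has received. Its messages and its output are functions of this state. Servers follow the protocol and always hear themselves. The stragglers may change in every round.

### 2.2 Learning on a Chain

The initial model is the block of height $0$. A server that holds a block can *train* on it to produce its *update* on that block. Training consists of the edge aggregation rounds with the server's devices. It takes $\tau\ge1$ rounds, and a server trains on one block at a time. Communication continues during training. Stragglers among the devices affect only the content of an update, which is arbitrary here.

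A block of height $H+1$ consists of a parent of height $H$ and the updates on that parent from at least $N-S$ servers, its *contributors*. Its model is computed from these data by any aggregation rule, such as HieAvg. A chain is therefore a possible run of the centralized algorithm with at most $S$ missing updates per step.

Only server $i$ can produce an update of server $i$, and the others obtain it only through messages. A server *holds* a block once it has all the updates in it. A block is *certified* once $N-S$ servers have finished training on it. A protocol is *$k$-fork* if at most $k$ blocks of each height are ever certified, and *fork-free* if $k=1$. A protocol that commits each block before training on it, as in [1], is fork-free.

### 2.3 Challenges of BHFL

The *optimal latency* $\mathcal L^*$ is the least number of rounds after which some protocol makes all servers output the same block of height $T$. This must happen with probability at least $3/4$ against every adversary.

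The difficulty is that servers receive different sets of updates, so they form different blocks. The chain grows only when most of them train on a common block. This leads to *$k$-set agreement* [14]: each server has an input, every output must be one of the inputs, and there may be at most $k$ distinct outputs.

## 3 Forked Aggregation Method

### 3.1 Voting with Stragglers

The servers choose among blocks by random votes. A *vote* is a uniformly random sign vector. In every round, each server rebroadcasts all the votes it knows. A vote is *confirmed* when its owner receives it back from $S+1$ servers in one round.

Voting proceeds in phases of two rounds. At the start of a phase, each server with no unconfirmed vote casts a new one. Votes are ordered by phase and then by owner. After $\lceil(\nu+S)/(N-S)\rceil$ phases, each server takes as its *tally* the sum of the first $\nu$ votes that it knows.

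**Lemma 1.** *Let $Z$ be the sum of the first $\nu$ votes cast. Each tally differs from $Z$ by a signed sum of at most $2S$ of the first $\nu+S$ votes.*

### 3.2 Narrowing to $k$ Forks

For $1\le k\le S$, let $\ell$ be the integer with $k/16<N2^{-\ell}\le k/8$. For a large constant $C_0$, put

$$a=\lceil k/96\rceil,\qquad \lambda=C_0S\sqrt{(\ln N)/a},\qquad \nu=\lceil64\lambda^2\ell^2\rceil .$$

**Algorithm 1: Narrow$(k)$**

1. Every server broadcasts its value. The $N$ servers are the *candidates*.
2. Collect $\nu$ votes in $\{\pm1\}^{N\ell}$, with $\ell$ coordinates for each candidate.
3. For $\lceil\log_2(4S)\rceil$ rounds, broadcast the tally and replace it with the average of $N-S$ received tallies.
4. If some candidate heard in Line 1 has all $\ell$ coordinates positive, adopt the value of such a candidate. Otherwise keep the current value.

**Lemma 2.** *Narrow$(k)$ takes $O(\ln N+S^2\ln^3N/(Nk))$ rounds and creates no new values. From any state and against any adversary, it leaves at most $k$ distinct values with probability at least $1/1000$.*

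The saving of a factor $k$ comes from Line 3. Once the tallies nearly coincide, the adversary must distort many candidates with a single error vector, and its influence on each of them is smaller.

### 3.3 Growing the Chain

**Algorithm 2: Forked aggregation with parameter $k$**

1. Start from the initial block, and repeat the following *epoch* $CT$ times.
   - Run Narrow$(k)$ on the current blocks, and broadcast the result.
   - Train on all distinct blocks received, or on $k$ of them if there are more.
   - Broadcast the updates together with their blocks.
   - If $N-S$ updates on one block arrive, form its child and make it the current block.
2. Run Narrow$(1)$ a large constant number of times.
3. Output the ancestor at height $T$ of the current block.

## 4 Lower-Bound Analysis

### 4.1 Assumptions

A *scenario* specifies the initial states and a set of *muted* servers. In every round, the muted servers must be stragglers that nobody else hears. A *polyhedron* is a finite geometric simplicial complex. A map on it is called Lipschitz if it is Lipschitz on each simplex.

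**Assumption 1 (Success).** There are at most $2^{N^2}$ scenarios, and certain $R$-round executions are designated successful, where $R\ge1$. In every scenario and against every adversary, the protocol is successful with probability at least $1/2$.

**Assumption 2 (Family of scenarios).** $P$ is a polyhedron of dimension $d\ge1$, and $\theta\mapsto\pi^0_\theta$ is a Lipschitz map from $P$ to distributions on scenarios. For each $\theta$, the scenarios in $\operatorname{supp}\pi^0_\theta$ differ in the initial states of at most $d$ servers. Together they mute at most $3S/4$ servers.

### 4.2 Removing the Randomness

Topological lower bounds construct a continuous family of executions. For a randomized protocol, one must also choose the random symbols continuously while keeping the executions successful. The next lemma fixes almost all the randomness in this way.

**Lemma 3.** *Let $P$ be a polyhedron of dimension $d$, and let $\theta\mapsto(m_\theta,C_\theta)$ be Lipschitz with $C_\theta\succ0$. Let $f(\theta,x)=\sum_l\alpha_l(\theta)f_l(x)$ be a finite sum, where the $\alpha_l$ are Lipschitz and the $f_l$ are bounded and measurable. For every $\epsilon>0$ there is a Lipschitz map $\theta\mapsto(m'_\theta,C'_\theta)$ such that, for all $\theta$:*

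1. *$0\prec C'_\theta\preceq C_\theta$;*
2. *$C'_\theta$ has at most $d+1$ eigenvalues that are at least $\epsilon$;*
3. *the means of $f(\theta,\cdot)$ under $\mathcal N(m_\theta,C_\theta)$ and $\mathcal N(m'_\theta,C'_\theta)$ differ by at most $\epsilon$.*

We encode the random bits by Gaussians and apply Lemma 3 repeatedly to the failure probability. Only $d+1$ random directions remain, however many rounds have passed. They affect about $\sqrt{NRd}$ bits, and the owners of those bits can be made stragglers. For a small absolute constant $c_0$, define

$$\Gamma=\frac{c_0S^2}{N\ln^5N}.$$

A *snapshot* is a list of final states for at least $N-S$ servers.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $Rd\le\Gamma$. Then $P$ has a subdivision, with a snapshot at each vertex, that has the following property. For every simplex $\sigma$ of the subdivision and every $\theta\in\sigma$, some successful execution with scenario in $\operatorname{supp}\pi^0_\theta$ agrees with the snapshots of all vertices of $\sigma$.*

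The conclusion involves no probabilities, so Sperner's lemma applies to it directly.

**Theorem 2.** *For $1\le k\le S$, solving $k$-set agreement with probability $3/4$ requires more than $\Gamma/k$ rounds, even with only $k+1$ possible inputs. For arbitrary inputs, $O(\ln N+S^2\ln^3N/(Nk))$ rounds suffice.*

## 5 Latency Optimization of BHFL

### 5.1 Latency of Choosing Contributors

Theorem 2 does not rule out sharing the cost of agreement among many blocks. The next lemma does, because it holds from every starting state. Suppose that the final state of a server may *name* a set of at least $N-S$ servers.

**Lemma 4.** *Fix any initial states and integers $R,k\ge1$ with $R(2k-1)\le\Gamma$. For some muted set and some adversary, the following event has probability less than $1/2$ after $R$ rounds: more than $S$ servers name a set, at most $k$ distinct sets are named, and no named set contains a muted server.*

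### 5.2 Optimal Latency

**Theorem 3.** *In the model of Section 2, for all $T\ge5$,*

$$c\left(T\tau+\frac{TS\sqrt{\tau/N}}{\ln^{5/2}N}+\frac{S^2}{N\ln^5N}\right)\le\mathcal L^*\le C\ln^3N\left(T\tau+TS\sqrt{\tau/N}+\frac{S^2}{N}\right).$$

*Algorithm 2 attains the upper bound with $k=\lceil S/\sqrt{N\tau}\rceil$. Every $k$-fork protocol needs at least $cT(\tau+\Gamma/k)$ rounds.*

Setting $k=1$ in Algorithm 2 and comparing with the lower bound gives the first corollary.

**Corollary 1.** *If $\tau\ge(1+S^2/N)\ln^3N$, then $\mathcal L^*=O(T\tau)$. Conversely, $\mathcal L^*\le\alpha T\tau$ requires $\tau\ge cS^2/(\alpha^2N\ln^5N)$.*

The condition in [1], that training must last as long as consensus, is therefore needed by every protocol in this model, up to logarithmic factors.

**Corollary 2.** *Let $S=\Theta(N)$, $\tau=O(1)$ and $T\ge\max\{5,\sqrt N\}$. The optimal latency per block is $\tilde\Theta(\sqrt N)$, whereas every $k$-fork protocol needs $\tilde\Omega(N/k)$ rounds per block.*

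*Remark.* Permanent stragglers are regarded in [1] as the worst case for accuracy. For latency they are much milder. Suppose that at most $S$ servers ever straggle and that each is silent afterwards. Let the servers repeatedly adopt the block of the lowest-indexed sender they hear, train on it and exchange updates. Every repetition with no new straggler raises the minimum height, so height $T$ is reached in $O((T+S)\tau)$ rounds.

## 6 Related Work

HieAvg [1] and MIFA [4] compensate for missing updates by using history, and both take a common global model for granted. El-Mhamdi et al. [5] and Attiya and Schiller [6] keep the servers' models only approximately equal. Our lower bound does not cover such methods, since they do not build a chain.

Santoro and Widmayer [7] showed that one moving straggler prevents deterministic consensus. Bar-Joseph and Ben-Or [8] proved that randomized consensus under $S$ adaptive crashes takes $\tilde\Theta(1+S/\sqrt N)$ rounds. Omission faults and mobile crashes are studied in [12], [13].

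The closest lower bounds are the following. Aspnes [9] showed that asynchronous consensus needs $\Omega(S^2/\log^2S)$ coin flips. Attiya and Censor [10] proved a tight quadratic bound on its total number of steps. Robinson, Scheideler and Setzer [11] adapted that proof to an adversary that blocks nodes in each round. The order $S^2/N$ for a single consensus decision is what these results suggest. Our contribution is the nearly tight dependence on $k$ and the resulting cost per block.

Deterministic set agreement is understood through topology [15], [16], and the splitting rule in Appendix C is in that tradition. Censor-Hillel [17] gave randomized set agreement protocols based on multi-sided shared coins. Gafni and Guerraoui [18] used $k$-set agreement to make one of $k$ replicated machines progress, which is close to our use of forks. Our voting follows [19], and our averaging follows [20].

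Lemma 3 adapts Eldan's stochastic localization [21]. Steps orthogonal to a gradient or constraint appear in [22], [23]. The reduction to few random bits follows Goldwasser, Kalai and Park [24]. The use of the Borsuk–Ulam theorem to force many labels at one point is classical; see also [25].

## 7 Conclusion

Against adaptive stragglers, a long BHFL chain costs $\tilde\Theta(\tau+S\sqrt{\tau/N})$ rounds per block. When training is much faster than consensus, this rate requires forks. Our lower bounds assume that the adversary sees all states, so they do not apply to protocols that rely on cryptographic secrets. Removing the logarithmic gaps and allowing blocks with substantially fewer than $N-S$ contributors remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Among the $S+1$ servers that confirm a vote, one is not a straggler in that round. Hence everyone knows each confirmed vote.

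Suppose that a server is not a straggler in the first round of a phase. Its pending vote reaches everyone and comes back from at least $N-S\ge S+1$ servers in the second round. So at most $S$ votes are unconfirmed at the end of a phase, and at least $N-S$ votes are cast in each phase.

In the end at least $\nu+S$ votes exist, and each server misses at most $S$ of them. Its tally therefore replaces at most $S$ of the first $\nu$ votes with votes among the next $S$. ∎

**Proof of Lemma 2.** The round count follows from $\nu=O(S^2\ln^3N/k)$, and clearly no new value is created.

Call the non-stragglers of Line 1 the *core*. It has at least $2N/3$ members. Whether a vote is cast is decided before the vote is drawn. So the votes, in order, are independent, uniform and independent of the core.

*Averaging.* Two sets of $N-S$ servers differ by at most $S$ replacements. Each round of Line 3 therefore shrinks the $\ell_\infty$ diameter of the tallies by a factor $S/(N-S)\le1/2$. The final diameter is at most $1\le\lambda/2$.

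Write the final tally of server 1 as $Z+e$. Then $e$ is a convex combination of signed sums as in Lemma 1. Call a candidate *distorted* if $|e|>\lambda/2$ in one of its coordinates. On undistorted candidates, every tally is within $\lambda$ of $Z$.

*Distortion.* Suppose that $a$ candidates are distorted. Then some vector with $a$ nonzero entries, all $\pm1$, has inner product above $a\lambda/2$ with $e$, and hence with one of the signed sums. For a fixed vector and a fixed signed sum, this inner product is a sum of at most $2Sa$ independent signs. By Hoeffding's inequality and a union bound, the probability is at most

$$(2N\ell)^a\,(2\nu+2S+1)^{2S}\exp\big(-a\lambda^2/(16S)\big).$$

Since $a\le S$, this is at most $1/1000$ when $C_0$ is large.

*Selection.* Call a candidate *sure* if all its coordinates of $Z$ exceed $\lambda$, and *possible* if they all exceed $-\lambda$. A coordinate lies in $[-\lambda,\lambda]$ with probability at most $(2\lambda+1)/\sqrt\nu\le1/(2\ell)$. So a candidate is sure with probability at least $2^{-\ell-1}$, and possible with probability at most $2^{-\ell+1}$.

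The number $X$ of sure core candidates is binomial with mean at least $k/48$. The Paley–Zygmund inequality gives

$$\Pr[X\ge a]\ge\frac14\cdot\frac{\mathbb EX}{1+\mathbb EX}\ge\frac1{196}.$$

Condition on the identities of the first $a$ sure core candidates. This does not raise the probability that any other candidate is possible. The expected number of other possible candidates is thus at most $k/4$, and with probability at least $1/2$ there are fewer than $k/2$.

Consequently, with probability at least $1/392-1/1000>1/1000$, we have $X\ge a$, fewer than $a+k/2$ candidates are possible, and at most $a-1$ are distorted. Some sure core candidate is then undistorted, so every server adopts a value in Line 4. Each adopted candidate is possible or distorted. Their number is less than $2a-1+k/2<k+1$. ∎

## Appendix B: Proof of Lemma 3

We first note a general-position fact. Let $P'\subseteq P$ be compact. Let the matrix $B(\theta)$ and the vector $w(\theta)$ be Lipschitz, with $\operatorname{rank}B\ge d+1$ on $P'$. Then almost every $z$ satisfies

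$$B(\theta)z\ne w(\theta)\quad\text{for all }\theta\in P'.\tag{1}$$

To see this, restrict $z$ to a ball, and cover $P'$ by $O(\rho^{-d})$ sets of diameter $\rho$, each inside a simplex. If equality holds somewhere in one of these sets, then $\|Bz-w\|=O(\rho)$ at a fixed point of that set. The $(d+1)$-th singular value of $B$ is bounded below on $P'$, so such $z$ have measure $O(\rho^{d+1})$. Summing and letting $\rho\to0$ proves (1).

Choose $0<\kappa<\epsilon/2$ with $C_\theta\succeq\kappa I$ for all $\theta$. Let $U(\theta,m,C)$ be the mean of $f(\theta,\cdot)$ under $\mathcal N(m,C)$. On $\{C\succeq\kappa I\}$, the derivatives of $U$ in $(m,C)$ of each fixed order are uniformly bounded. They satisfy the heat equation $\partial_CU=\frac12\nabla_m^2U$. Hence the second-order terms cancel in the expansion

$$U(\theta,m+\delta e,C-\delta^2ee^\top)=U(\theta,m,C)+\delta\langle\nabla_mU,e\rangle+O(\delta^3).\tag{2}$$

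This holds uniformly for $\|e\|\le1$, provided that both covariances are at least $\kappa I$.

Fix $0<\delta\le\sqrt\kappa$ and repeat the following step. Let $P'$ be the compact set where the current $C_\theta$ has at least $d+2$ eigenvalues that are at least $\epsilon$. Stop if $P'$ is empty.

Otherwise, let $A(\theta)$ be the positive part of $C_\theta-2\kappa I$. It is Lipschitz and has rank at least $d+2$ on $P'$. By (1), there is a vector $y$ with $\|y\|\le\delta^2$ such that $g=A(\nabla_mU+y)$ vanishes nowhere on $P'$. Then

$$B=A\big(\|g\|^2I-gg^\top\big)$$

has rank at least $d+1$ on $P'$. By (1) again, there is a vector $z$ with $\mu=\min_{P'}\|Bz\|>0$. Put

$$e(\theta)=\frac{B(\theta)z}{\max\{\mu,\|B(\theta)z\|\}},$$

and replace $(m,C)$ with $(m+\delta e,\,C-\delta^2ee^\top)$.

The new family is Lipschitz. It still satisfies $C\succeq\kappa I$, because $e$ lies in the span of the eigenvectors with eigenvalues above $2\kappa$. By construction $\langle e,\nabla_mU+y\rangle=0$, so (2) shows that $U$ changes by $O(\delta^3)$.

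The set $P'$ can only shrink, and on $P'$ the trace falls by $\delta^2$ in each step. The process therefore stops after $O(\delta^{-2})$ steps. The total change in $U$ is $O(\delta)$, which is at most $\epsilon$ for small $\delta$. ∎

## Appendix C: Proof of Theorem 1

Since $1\le Rd\le\Gamma$ and $c_0$ is small, we may assume that $N$ is large and that $R,d+1\le N$.

### C.1 Two Constructions

*Splitting rule.* Take a subdivision of $P$ with ordered vertices, and let $\theta_v$ be the barycentric coordinates of $\theta$. Given $p$ items, cut $[0,p]$ into consecutive intervals of lengths $p\theta_v$. Item $i$ picks an independent uniform point of $[i-1,i]$ and *follows* the vertex whose interval contains it. The resulting distribution is Lipschitz in $\theta$. There are at most $d$ interior cuts, so all but $d$ items make a deterministic choice.

*Trimming.* Let $\pi_\theta$ be a Lipschitz family of distributions on a finite set. For small $\rho>0$, let $\pi'_\theta$ be proportional to $(\pi_\theta-2\rho)_+$. It is Lipschitz, and we take $\rho$ so small that it is within $N^{-2}$ of $\pi_\theta$ in total variation.

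Subdivide $P$ so that each weight $\pi_\theta(h)$ varies by less than $\rho$ on each simplex. Put $\Sigma_v=\{h:\pi_v(h)>\rho\}$. Whenever $\theta$ and the vertex $v$ lie in a common simplex,

$$\operatorname{supp}\pi'_\theta\subseteq\Sigma_v\subseteq\operatorname{supp}\pi_\theta.\tag{3}$$

### C.2 Reduction to Few Bits

For an execution prefix, let $u$ be the largest conditional failure probability that an adversary can achieve. A random draw preserves $u$ in expectation, and no legal delivery increases it.

Process the $NR$ draws in order. Replace each with a uniform choice from a list of $2^b$ independent samples of its distribution. Given the earlier lists, there are at most $2^{N^2+R(Nb+N^2)}$ prefixes. By Hoeffding's inequality and a union bound, $b=O(\ln N)$ suffices for some list to change the mean of $u$ by at most $1/(8NR)$ at every prefix.

The new protocol fails with probability at most $5/8$, and its executions are executions of the old one. From now on, $u$ refers to the new protocol, which draws $n=NbR\le N^3$ fair bits.

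### C.3 Gaussian Encoding

Set

$$J=\lceil5\log_2N\rceil,\qquad L=7J\sqrt{\ln N},\qquad \eta=N^{-6},\qquad \epsilon=N^{-20}.$$

For $x\in\mathbb R^{nJ}$, encode bit $q$ as the sign of

$$X_q=\sum_{j=1}^J2^{-j}x_{q,j}.$$

*Batch* $(r,j)$ consists of the coordinates $x_{q,j}$ for the bits $q$ of round $r$. Using several levels prevents the remaining random directions from concentrating on bits with $X_q$ near zero. We now quantify this.

For a vector $g$ indexed by the bits of round $r$, let

$$M_{r,j}(x,g)=\#\{q:\ 2^j|X_q|\le|g_q|\}.$$

Let $V$ be a subspace of such vectors with $\dim V\le d+1$. Call $g$ *near* $V$ if $\|g\|_2\le N^3$ and $\operatorname{dist}(g,V)\le N^{-3}$. Let $E_{r,j}(V)$ be the event that some $g$ near $V$ satisfies

$$M_{r,j}(x,g)>3\|g\|_1+C_1d\ln N.$$

**Claim 1.** *Suppose that batch $(r,j+1)$ is standard Gaussian and independent of the other coordinates. For a large constant $C_1$, $\Pr[E_{r,j}(V)]\le N^{-4}$.*

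*Proof.* Given the other coordinates, the variables $2^jX_q$ are independent and have densities at most $0.8$. For a fixed vector $y$, it follows that

$$\mathbb E\,e^{M_{r,j}(x,y)}\le e^{1.6(e-1)\|y\|_1}\le e^{3\|y\|_1}.$$

The ball of radius $N^3$ in $V$ has an $N^{-3}$-net with at most $(3N^6)^{d+1}$ points. For a net point $g^*$, put $y_q=|g^*_q|+2N^{-3}$. For every $g$ near $V$, one of these vectors $y$ satisfies $|g_q|\le y_q$ for all $q$ and $\|y\|_1\le\|g\|_1+4$. Markov's inequality and a union bound over the net prove the claim. ∎

### C.4 The Invariant

A *partial history* $h$ consists of a scenario, the deliveries so far, and a value in $\{+,-,*\}$ for each bit drawn so far. We require that the owner of a starred bit has been heard by nobody else since that bit was drawn. Thus $h$ determines every message delivered between distinct servers.

The *record* of a server consists of its initial state, its bits including stars, and the messages it has received from others. Let $u(h,x)$ be the value of $u$ when each starred bit $q$ is replaced with the sign of $X_q$.

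For a set $\Sigma$ of partial histories, call a server *split* if its record is not the same throughout $\Sigma$. Call it *loose* if it is split, or if it is muted or owns a starred bit in some member of $\Sigma$.

We maintain three objects, each Lipschitz in $\theta$.

- A distribution $\pi_\theta$ on partial histories whose scenarios lie in $\operatorname{supp}\pi^0_\theta$.
- A Gaussian $\gamma_\theta=\mathcal N(m_\theta,C_\theta)$ with $0\prec C_\theta\preceq I$. Under it, the batches not yet treated are standard and independent of the other coordinates.
- A penalty $\phi(\theta,x)\ge0$ of the form allowed in Lemma 3.

Their *score* is

$$W(\theta)=\mathbb E_{h\sim\pi_\theta}\,\mathbb E_{x\sim\gamma_\theta}\big[u(h,x)+\phi(\theta,x)\big].$$

Initially, $\pi=\pi^0$, $\gamma$ is standard, and $\phi$ is the indicator that some $q$ has $|X_q|\le L2^{-J}$. Hence $W\le5/8+2nL2^{-J}$.

### C.5 One Round

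**Step 1: Draw.** Append the bits of round $r$, all starred. They are fresh fair bits under $\gamma_\theta$, so $W$ is unchanged.

**Step 2: Localize.** Treat the batches $(r,1),\dots,(r,J)$ in order. For batch $(r,j)$, apply Lemma 3 jointly to this batch and all earlier ones. The function $f$ is the integrand of $W$, averaged over $h$ and over the later batches. This raises $W$ by at most $\epsilon$.

If $j<J$, we also enlarge the penalty before treating the next batch. Subdivide $P$ so that $C_\theta$ varies by at most $\epsilon$ in operator norm on each simplex. At a vertex $v$, consider the submatrix of $C_v$ on batch $(r,j)$. Let $V_v$ be the span of its eigenvectors with eigenvalues at least $\epsilon$. By interlacing, $\dim V_v\le d+1$. Add

$$(d+1)\sum_v\theta_v\,\mathbf 1[E_{r,j}(V_v)]$$

to $\phi$. By Claim 1, $W$ rises by at most $(d+1)N^{-4}$.

Some vertex has $\theta_v\ge1/(d+1)$, and $C_\theta$ only decreases later. So the following holds from now on.

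$(*)$ If $\phi(\theta,x)<1$, there is a subspace $V$ with $x\notin E_{r,j}(V)$ such that, under $\gamma_\theta$, batch $(r,j)$ has variance at most $2\epsilon$ in every unit direction orthogonal to $V$.

**Step 3: Freeze.** Call a drawn bit *undecided at $\theta$* if each sign has probability above $\eta$ under $\gamma_\theta$. Subdivide $P$ so that the sign probabilities vary by less than $\eta$ on each simplex. Apply the splitting rule to the servers, independently of $h$.

A server that follows $v$ examines each of its starred bits. If one sign has probability at least $1-2\eta$ under $\gamma_v$, it replaces the star with that sign.

This raises $W$ by at most $3n\eta$ and creates at most $d$ new split servers. Every bit that remains starred is undecided at $\theta$.

**Step 4: Deliver.** Trim $\pi$, and let $B_v$ be the set of loose servers of $\Sigma_v$. Draw $h$ from $\pi'_\theta$, and independently apply the splitting rule to the receivers. A receiver that follows $v$ hears itself and exactly the servers outside $B_v$.

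By (3), every $B_v$ in use is contained in the loose set of $\operatorname{supp}\pi_\theta$. We show below that this set has at most $S$ members. Also by (3), each $B_v$ contains the loose set of $\operatorname{supp}\pi'_\theta$. Hence the delivery is legal, muted servers and owners of stars stay silent, and the delivered messages do not depend on $h$.

So at most $d$ more servers become split. The delivery does not increase $u$, and trimming raises $W$ by at most $N^{-2}$.

### C.6 Few Servers Are Loose

The initial penalty and all the increases above sum to $O(1/N)$. Therefore $W\le3/4$ as long as the earlier deliveries were legal.

**Claim 2.** *After Step 2, at most $S/8$ bits are undecided at any $\theta$.*

*Proof.* Let $s_q$ and $s_{q,j}$ be the standard deviations of $X_q$ and $x_{q,j}$ under $\gamma_\theta$. An undecided bit satisfies $|\mathbb EX_q|\le s_q\sqrt{12\ln N}$. With probability at least $1-2n\eta$, every bit satisfies $|X_q-\mathbb EX_q|\le s_q\sqrt{12\ln N}$. Moreover, $\Pr[\phi\ge1]\le3/4$.

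We can therefore fix $x$ such that $\phi(\theta,x)<1$ and $|X_q|\le7s_q\sqrt{\ln N}$ for all undecided $q$. Since $s_q\le\sum_j2^{-j}s_{q,j}$, each undecided $q$ has a level $j$ with

$$2^j|X_q|\le Ls_{q,j}.$$

The initial penalty excludes $j=J$, because $s_{q,J}\le1$.

Draw $g\sim\mathcal N(0,4L^2C_\theta)$ on the treated coordinates, and let $g^{r,j}$ be its part in batch $(r,j)$. We have $|g_{q,j}|\ge Ls_{q,j}$ with probability above $1/2$. The number of undecided bits is thus at most

$$2\sum_{r,\ j<J}\mathbb E\,M_{r,j}(x,g^{r,j}),$$

where $r$ runs over the rounds so far.

On the treated coordinates, $\operatorname{tr}C_\theta\le d+1+nJ\epsilon\le d+2$. Hence $\mathbb E\|g\|_2^2\le N^2$. For the subspace $V$ in $(*)$, we have $\mathbb E\operatorname{dist}(g^{r,j},V)^2\le8L^2n\epsilon\le N^{-16}$. By Markov's inequality, $g^{r,j}$ is near $V$ except with probability $2N^{-4}$. Since $M_{r,j}\le N^3$ and $x\notin E_{r,j}(V)$,

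$$\mathbb E\,M_{r,j}(x,g^{r,j})\le3\,\mathbb E\|g^{r,j}\|_1+C_1d\ln N+1.$$

By Cauchy–Schwarz, $\mathbb E\|g\|_1\le2L\sqrt{nJ(d+2)}$. Summing over the batches bounds the number of undecided bits by

$$O\big(\sqrt{NRd}\,\ln^{5/2}N+Rd\ln^2N\big).$$

This is at most $S/8$ when $c_0$ is small. ∎

At most $(2R+1)d\le S/8$ servers are split, and at most $3S/4$ are muted. After Step 3, at most $S/8$ own starred bits. So at most $S$ servers are loose, both before and after Step 4. This completes the induction.

### C.7 The Snapshots

After round $R$, trim once more. The servers that are not loose in $\Sigma_v$ have the same star-free record throughout $\Sigma_v$. There are at least $N-S$ of them, and their final states form the snapshot of $v$.

Let $\theta\in\sigma$. Since $W(\theta)<1$ and $u$ now takes only the values $0$ and $1$, some $h\in\operatorname{supp}\pi'_\theta$ and some $x$ give a successful execution. By (3), $h\in\Sigma_v$ for every vertex $v$ of $\sigma$. This execution therefore agrees with all their snapshots. ∎

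## Appendix D: Proofs of Theorem 2, Lemma 4 and Theorem 3

**Proof of Theorem 2.** For the upper bound, repeat Narrow$(k)$ a large constant number of times.

At least one round is needed, since otherwise each server must output its own input. Suppose that $1\le R\le\Gamma/k$. Let $P$ be the simplex with vertices $0,\dots,k$. Define $\pi^0$ by the splitting rule, giving input $j$ to a server that follows vertex $j$. No server is muted.

Apply Theorem 1, and label each vertex of the subdivision with the output of one server in its snapshot. This label is an input of a scenario at that vertex, so it indexes a positive barycentric coordinate. Sperner's lemma states that such a labeling has a simplex carrying all $k+1$ labels. Theorem 1 then gives a successful execution with $k+1$ distinct outputs, a contradiction. ∎

**Proof of Lemma 4.** Suppose that the event always has probability at least $1/2$, and call it success. Put $d=2k-1$ and $p=\lceil2S/3\rceil$. For small $c_0$, we have $d+1\le S/12$.

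Choose $p$ disjoint pairs of servers, and mark the members of each pair $+$ and $-$. A scenario mutes one member of each pair. Let $P$ be the boundary of the cross-polytope in $\mathbb R^{d+1}$, with vertices ordered $e_1,-e_1,e_2,-e_2,\dots$. Apply the splitting rule to the pairs. A pair that follows $\pm e_j$ mutes its member with that sign.

At each $\theta$, at most $p+d\le3S/4$ servers are muted in total, so Theorem 1 applies. The points $\theta$ and $-\theta$ have the same cuts. Hence any muted sets $A$ at $\theta$ and $A'$ at $-\theta$ satisfy

$$|A\cup A'|\ge2p-d>S.\tag{4}$$

Each snapshot omits at most $S$ servers, so it contains a server that names a set. Label the vertex with that set. Every simplex then has at most $k$ distinct labels. For each $\theta$ in the simplex, these labels avoid some muted set at $\theta$.

Send the labels to points of $\mathbb R^{2k-1}$ such that any $2k$ or fewer are affinely independent. Extend this map affinely over the subdivision. By the Borsuk–Ulam theorem, a continuous map from a $d$-sphere to $\mathbb R^d$ takes the same value at some pair $\theta,-\theta$.

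By affine independence, the simplices containing these two points share a label. This label is a set of at least $N-S$ servers that avoids $A\cup A'$, contradicting (4). ∎

**Proof of Theorem 3.**

*Upper bound.* The minimum height of the current blocks never decreases. Suppose that Narrow$(k)$ leaves at most $k$ blocks in an epoch. Then everyone trains on the block broadcast by a fixed non-straggler, and everyone receives $N-S$ updates on it. So the minimum height increases.

By Lemma 2, this happens with conditional probability at least $1/1000$ in each epoch. For large $C$, all heights reach $T$ with probability at least $7/8$. The final calls produce agreement with probability at least $7/8$. The total number of rounds is

$$O\Big(T\big(k\tau+\ln N+S^2\ln^3N/(Nk)\big)+S^2\ln^3N/N\Big).$$

The stated choice of $k$ gives the upper bound.

*Training time.* Trainings along a chain are sequential, so at least $T\tau$ rounds are needed.

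*Final agreement.* Let each server name the contributors of the height-$1$ ancestor of its output. If all outputs agree, an unmuted server holds that block, so no contributor is muted. Lemma 4 with $k=1$ shows that more than $\Gamma$ rounds are needed.

*Chain growth.* Let $t_H$ be the first round in which training starts on a block of height $H$, with $t_H=\infty$ if this never happens. Fix $H\ge1$, and consider the $R$ rounds after a finite $t_{H-1}$. No training at height $H$ or above has started before these rounds.

At their end, let each server that holds a block of height $H+2$ pick one by a fixed rule and name the contributors of its parent. We check the three conditions of Lemma 4.

1. Such a parent has height $H+1$ and is certified, so an unmuted server holds it. Its contributors computed their updates during these $R$ rounds. Hence none of them is muted.
2. Each server finishes at most $R/\tau$ trainings at height $H+1$. So the number of certified blocks at that height is at most $NR/((N-S)\tau)\le3R/(2\tau)$. For a $k$-fork protocol it is at most $k$.
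3. If $t_{H+3}\le t_{H-1}+R$, a block of height $H+2$ has been certified. Then at least $N-S>S$ servers name a set.

For a general protocol, take $R=\lfloor\sqrt{\Gamma\tau/3}\rfloor$ and $k=\lfloor3R/(2\tau)\rfloor$. For a $k$-fork protocol, take $R=\lfloor\Gamma/(2k)\rfloor$. If $R<\tau$, the bound $T\tau$ already dominates the term to be proved. Otherwise $R(2k-1)\le\Gamma$, and Lemma 4 gives an adversary for which $t_{H+3}>t_{H-1}+R$ with conditional probability at least $1/2$.

Apply this for $H=1,5,9,\dots$ while $H+3\le T-1$. There are $\lfloor(T-1)/4\rfloor\ge T/8$ stages. With probability at least $1/2$, either some stage never ends or at least half of them last more than $R$ rounds. In both cases $t_{T-1}\ge TR/16$.

A protocol that succeeds with probability $3/4$ therefore needs at least $TR/16$ rounds. Combining the three lower bounds proves the theorem. ∎
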